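\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eq}{{\sf Eq}}
\newcommand{\Opt}{{\sf Opt}}
\newcommand{\SUM}{{\sf SUM}}

\begin{document}

\title{On the Complexity of Determining the Price of Anarchy\\ in Generalized Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bil\`o proved that, once the weights and the social preferences of $n$ players are fixed, the worst-case price of anarchy of the resulting class of congestion games is the value of a linear program built on a representative model with $4^n$ resources. A program of polynomial size has since been found for unweighted anonymous players. We show that this improvement does not extend to weighted players unless ${\sf P}={\sf NP}$. Given only a list of weights and a threshold, it is {\sf NP}-complete to decide whether the worst-case price of anarchy reaches the threshold, even for selfish players, affine latencies, exact equilibria and the utilitarian social function. In the same setting we give a fully polynomial-time approximation scheme. We also prove, unconditionally, that $(1-o(1))4^n$ of the resources are needed if the model has to serve all non-negative, possibly non-monotone, latencies. Finally, for unit weights and affine latencies, we show that the complexity depends on how spiteful the players may be. It ranges from polynomial time, for altruism coefficients in $[0,1]$, to the {\sf NP}-completeness of deciding whether the price of anarchy is infinite.
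\end{abstract}

\section{Introduction}

The price of anarchy \cite{KP99} of a class of games is a supremum over infinitely many instances, so it is not obvious that it can be computed at all. For congestion games, Bil\`o \cite{B14} showed that it can. Fix the weights of $n$ players, a finite basis for the latency functions, and a matrix $\alpha$ saying how much each player cares about the cost of each other player. Then the worst-case price of anarchy is the same for pure Nash and for coarse correlated equilibria, and it is the value of a linear program given by the primal-dual method of \cite{B12}.

The program is built on a {\em representative model}, which has a resource for each of the $4^n$ ordered pairs of sets of players. Chandan, Paccagnan and Marden \cite{CPM19} later removed this exponential growth for unweighted players whose costs depend only on the number of users of each resource. Their program has $O(n^2)$ constraints per basis function. It relies on the players being interchangeable, so it does not cover the unequal weights and the player-specific preferences allowed in \cite{B14}. We ask how far Bil\`o's program can be improved in their presence.

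\subsection{Our Contribution and Significance}

All our results concern exact equilibria and the sum of the individual costs. The main one (Theorem~\ref{main}) is about the classical model of selfish weighted players:
\begin{quote}
{\em given a list of weights and a number $t$, it is {\sf NP}-complete to decide whether the worst-case price of anarchy of the affine congestion games with these weights is at least $t$.}
\end{quote}
Hence, unless ${\sf P}={\sf NP}$, no linear program constructible in polynomial time can replace the one of \cite{B14}, whether it comes from duality, from smoothness or from any other argument. The input contains no resources and no strategies, so a hard instance has to be encoded in the weights alone. We do this through periodic expansions in the base of the golden ratio.

Three further results complete the picture.
\begin{enumerate}
\item For selfish weighted players and affine latencies there is a fully polynomial-time approximation scheme, or FPTAS (Theorem~\ref{fptas}). Thus the main result cannot be strengthened to strong {\sf NP}-hardness unless ${\sf P}={\sf NP}$.
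\item If the representative model has to serve all non-negative latencies, as it does in \cite{B14}, then at most $O(n3^n)$ of its $4^n$ resources can be deleted (Theorem~\ref{size}). This needs no complexity assumption.
\item For unit weights and affine latencies, let $\alpha$ have unit diagonal and all other entries in $[-\kappa,1]$, so that $\kappa\geq0$ bounds the players' spite. For $\kappa=0$, polynomially many resources give the exact value. For $\kappa<1$ there is a polynomial-time approximation scheme (PTAS), but for $\kappa>1/2$ there is no FPTAS unless ${\sf P}={\sf NP}$. For $\kappa=1$, approximation within $n^{2-\delta}$ is {\sf NP}-hard for every $\delta>0$. For $\kappa>1$, it is {\sf NP}-complete to decide whether the value is infinite (Theorem~\ref{spite}).
\end{enumerate}

\subsection{Related Work}

The price of anarchy of affine congestion games is $5/2$ for unweighted players \cite{AAE05,CK05} and $(3+\sqrt5)/2$ when the weights are unrestricted \cite{AAE05}. Roughgarden \cite{R09} and Bhawalkar, Gairing and Roughgarden \cite{BGR10} characterize such worst-case values through smoothness, and Nadav and Roughgarden \cite{NR10} relate smoothness to linear programming duality. For prescribed weights, van den Bosse, Uetz and Walter \cite{BUW22} determine the exact value for two players and affine latencies.

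For unit weights, affine latencies and altruism coefficients in $[0,1]$, Rahn and Sch\"afer \cite{RS13} prove a tight bound of $17/3$ over all matrices. Kleer and Sch\"afer \cite{KS17} study uniform preferences. Singh and Brown \cite{SB26} give an exact linear program for resource allocation games with an arbitrary information network. Fotakis, Gkatzelis, Kaporis and Spirakis \cite{FGKS12} show that, when players ignore their non-neighbors in a graph, the worst-case price of anarchy grows as the square of the independence number. The case $\kappa=1$ of Theorem~\ref{spite} is essentially a consequence of their idea.

Hardness results such as that of Paccagnan and Gairing \cite{PG21} take a single game as input. To our knowledge, no hardness result was known for the worst-case price of anarchy of a class of congestion games specified by its players.

We borrow some standard tools. Weights in geometric progression appear in earlier lower bounds, for instance in \cite{BGR10}. The conjugation argument in Steps 3 and 4 of the main proof comes from the theory of expansions in Pisot bases \cite{G62,S80}. Our PTAS is similar in spirit to the one for quadratic optimization over the simplex \cite{BK02}.

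\subsection{Paper Organization}

Section~\ref{sec-def} sets up the model and the linear programs. Section~\ref{sec-main} proves the main theorem. Sections~\ref{sec-fptas}, \ref{sec-size} and \ref{sec-spite} prove the three further results, and Section~\ref{sec-end} lists open problems.

\section{Definitions, Notation and Preliminaries}\label{sec-def}

In a {\em weighted congestion game}, each player $i\in[n]$ has a weight $w_i>0$ and a family of strategies, which are non-empty sets of resources. We write $w(S)=\sum_{i\in S}w_i$. In a profile $\sigma$, let $n_e(\sigma)$ be the total weight of the users of resource $e$. The {\em individual cost} of player $i$ is $c_i(\sigma)=w_i\sum_{e\in\sigma_i}\ell_e(n_e(\sigma))$, where $\ell_e$ is the latency function of $e$. Except in Section~\ref{sec-size}, latencies are affine with non-negative coefficients.

In the {\em generalized} game defined by $\alpha\in\mathbb{R}^{n\times n}$, player $i$ minimizes her {\em perceived cost} $\widehat c_i=\sum_j\alpha_{ij}c_j$. We always assume $\alpha_{ii}=1$. The identity matrix $I$ describes selfish players. The social function is $\SUM=\sum_ic_i$. In the notation of \cite{B14}, this is the case $\epsilon=0$ and $\beta=I$.

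Let $\Gamma(w,\alpha)$ be the supremum of $\SUM(\sigma)/\SUM(o)$ over all affine games with weights $w$ and matrix $\alpha$, where $\sigma$ is a pure Nash equilibrium and $o$ is a social optimum, assumed to have positive cost. We write $\Gamma$ when the arguments are clear. Inputs to algorithms are rational and written in binary.

A {\em type} is a pair $(P,Q)$ of subsets of $[n]$. The {\em representative model} has one resource of each type. Player $i$ has two strategies: $\sigma_i^*$ consists of the resources with $i\in P$, and $o_i^*$ of those with $i\in Q$. Define
\[
\theta_{ij}=1+\alpha_{ij}\quad(i\neq j),\qquad
g_i(P)=w_i\Big(w_i+\sum_{j\in P\setminus\{i\}}\theta_{ij}w_j\Big).
\]
For selfish players, $g_i(P)=w_i\,w(P\cup\{i\})$. A non-negative vector $v=(v_{P,Q})$ is {\em stable} if
\begin{equation}\label{stable}
\sum_{P,Q}v_{P,Q}\,g_i(P)\big([i\in P]-[i\in Q]\big)\leq0\qquad\text{for all }i\in[n],
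\end{equation}
where a bracketed condition stands for its indicator. Put
\[
\Eq(v)=\sum_{P,Q}v_{P,Q}\,w(P)^2,\qquad \Opt(v)=\sum_{P,Q}v_{P,Q}\,w(Q)^2 .
\]
The {\em primal program} maximizes $\Eq(v)$ over the stable vectors with $\Opt(v)\leq1$. The {\em dual program} minimizes $\gamma$ over $y_1,\dots,y_n,\gamma\geq0$ subject to
\[
D(P,Q):=\sum_{i\in P}y_ig_i(P)-\sum_{j\in Q}y_jg_j(P)+\gamma\,w(Q)^2-w(P)^2\ \geq\ 0\qquad\text{for all types }(P,Q).
\]
The next lemma is the case of Bil\`o's theorem that we need.\footnote{When $\alpha$ is not diagonal, Equation (1) in the arXiv version of \cite{B14} leaves out what the other users of a resource pay while the deviating player is off it. We therefore derive the programs again. For $\alpha=I$ and linear latencies they agree with those of \cite{B14}.}

\begin{lemma}\label{lp}
$\Gamma(w,\alpha)$ is the value, possibly infinite, of the primal program. The same holds if coarse correlated equilibria replace pure Nash equilibria in its definition.
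\end{lemma}
\begin{proof}
A constant term $b$ in $\ell_e$ can be replaced by one private resource per player $i$, of latency $bx/w_i$, which she uses whenever she uses $e$. So we may assume that all latencies are linear. If player $i$ joins the set $S\not\ni i$ of users of a resource of slope one, her perceived cost grows by
\[
(w(S)+w_i)\Big(w_i+\sum_{j\in S}\alpha_{ij}w_j\Big)-w(S)\sum_{j\in S}\alpha_{ij}w_j=g_i(S).
\]
Given profiles $\sigma$ and $o$, let $v_{P,Q}$ be the total slope of the resources whose set of users is $P$ in $\sigma$ and $Q$ in $o$. The left side of (\ref{stable}) is then $\widehat c_i(\sigma)-\widehat c_i(\sigma_{-i},o_i)$, while $\Eq(v)=\SUM(\sigma)$ and $\Opt(v)=\SUM(o)$. After scaling $v$, this bounds $\Gamma$ by the primal value. For a coarse correlated equilibrium, use the expectation of $v$.

Conversely, use a stable vector as the slopes in the representative model. Then $\sigma^*$ is a pure Nash equilibrium. An arbitrarily small increase of each $v_{\{i\},\{i\}}$ makes the optimum positive and does not affect (\ref{stable}).
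\end{proof}

Thus a stable vector with $\Eq(v)>0$ shows that $1/\Gamma\leq\Opt(v)/\Eq(v)$, and a feasible dual solution shows that $\Gamma\leq\gamma$. Moreover $\Gamma\geq1$, and $\Gamma$ is unchanged if all weights are multiplied by the same factor.

\section{The Main Result}\label{sec-main}

\begin{theorem}\label{main}
Given positive integers $w_1,\dots,w_n$ and a rational $t$, it is {\sf NP}-complete to decide whether $\Gamma(w,I)\geq t$. This remains true if the largest weight is at most $n$ times the smallest.
\end{theorem}

\begin{proof}
Let $\phi=(1+\sqrt5)/2$ and $\bar y=2\phi/\sqrt5$. Write $D_0$ for the function $D$ obtained with $\gamma=\phi^2$ and $y_i=\bar y$ for all $i$. Since $\bar y-1=1/\sqrt5$ and $\phi^2-\bar y=\phi^2/\sqrt5$,
\begin{equation}\label{square}
D_0(P,Q)=\frac{\big(w(P)-\phi\,w(Q)\big)^2}{\sqrt5}+\bar y\Big(w(Q)^2-\sum_{j\in Q\setminus P}w_j^2\Big)\geq0 .
\end{equation}
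This is the bound $\Gamma\leq\phi^2$ of \cite{AAE05}. In particular, the primal program has a basic optimal solution. It has at most $n+1$ non-zero entries, each of polynomial size, so the problem is in {\sf NP}. The proof of hardness takes four steps.

\bigskip\noindent{\bf Step 1)} A criterion for $\Gamma$ to be close to $\phi^2$.

\medskip
Call a non-empty set $S$ of players {\em $\delta$-closed} if every $j\in S$ has a {\em support}, meaning a set $P_j\subseteq S\setminus\{j\}$ with $|w(P_j)-\phi w_j|\leq\delta$.

\begin{lemma}\label{closed}
Suppose that all weights are at least $1$, that their sum is at most $W$, and that $0<\delta\leq1/10$.
\begin{enumerate}
\item[(i)] If there is a $\delta$-closed set, then $\Gamma\geq\phi^2-7\delta$.
\item[(ii)] If there is none, then $\Gamma\leq\phi^2-\delta^2(6W^2)^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $S$ be $\delta$-closed. Put $p_j=w(P_j)$ and $\rho_j=p_j/w_j$, so that $|\rho_j-\phi|\leq\delta$ and $\rho_j\geq3/2$. Consider the Markov chain on $S$ that moves from $j$ to $i\in P_j$ with probability $w_i/p_j$, and let $\pi$ be a stationary distribution. For $j\in S$ set
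\[
v_{P_j,\{j\}}=\frac{\pi_j}{p_j^2},\qquad
v_{\emptyset,\{j\}}=\frac{\pi_j}{w_j^2}\max\Big\{0,\,1-\frac{\rho_j+1}{\rho_j^2}\Big\},
\]
and let all other entries be zero. In constraint (\ref{stable}) for $i\in S$, the positive terms add up to $\sum_{j:i\in P_j}\pi_jw_i/p_j=\pi_i$. The negative terms add up to $-\pi_i\max\{(\rho_i+1)/\rho_i^2,\,1\}$. Hence $v$ is stable, with
\[
\Eq(v)=1,\qquad \Opt(v)=\sum_{j\in S}\pi_j\max\{\rho_j^{-2},\,1-\rho_j^{-1}\}.
\]
The functions $\rho^{-2}$ and $1-\rho^{-1}$ equal $\phi^{-2}$ at $\rho=\phi$ and are $1$-Lipschitz on $[3/2,\infty)$. Therefore $\Gamma\geq1/(\phi^{-2}+\delta)\geq\phi^2-\phi^4\delta\geq\phi^2-7\delta$.

(ii) Every non-empty set of players has a member with no support in it. By removing such members one at a time, we can number the players so that no $j$ has a support inside $\{j+1,\dots,n\}$. Put $\tau_i=\delta^2(6W^2)^{-i}$, and take $y_i=\bar y+\tau_i$ and $\gamma=\phi^2-\tau_n$. Then
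\[
D(P,Q)=D_0(P,Q)+\sum_{i\in P}\tau_ig_i(P)-\sum_{j\in Q}\tau_jg_j(P)-\tau_nw(Q)^2,
\]
where $g_i(P)\geq1$ and $\sum_{j\in Q}g_j(P)\leq W^2$.

Suppose first that $Q=\{j\}$, $j\notin P$ and $|w(P)-\phi w_j|\leq\delta$. Then $P$ contains some $i<j$, so $D(P,Q)\geq\tau_i-2W^2\tau_j\geq0$.

For every other type except $(\emptyset,\emptyset)$, whose constraint is trivial, (\ref{square}) gives $D_0(P,Q)\geq\delta^2/3$. Indeed, the second summand is at least $1$ if $|Q|\geq2$ or if $Q$ is a singleton inside $P$, and otherwise the first summand is at least $\delta^2/\sqrt5$. Hence $D(P,Q)\geq\delta^2/3-2W^2\tau_1=0$, and $(y,\gamma)$ is feasible.
\end{proof}

\bigskip\noindent{\bf Step 2)} Construction of the weights.

\medskip
We reduce from {\sc Exact Cover by 3-Sets}, which is {\sf NP}-complete \cite{GJ79}. The input is a set $U$ whose size $N$ is a multiple of $3$, together with a family $\mathcal T$ of triples in $U$. The question is whether some subfamily partitions $U$. We first construct irrational weights that have a $0$-closed set exactly when the answer is yes.

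For odd $s$, the number $r=\phi^s-\phi^{-s}$ is an integer (a Lucas number), and
\begin{equation}\label{lucas}
\phi^{2s}=r\phi^s+1 .
\end{equation}
By adding disjoint triples of new elements, we may assume that $N=3(r-1)$ for some odd $s\geq7$, so that $r\geq29$. This enlarges $N$ by at most a constant factor.

Let $z_a=3r^3(a+2Na^2)$ for $a\in[N]$, let $L=3z_N$, and identify $U$ with $\{z_1,\dots,z_N\}\subseteq\Z_L$. Note that $L$ and all the $z_a$ are multiples of $3r^3$. Moreover, the differences $z_a-z_b$ with $a\neq b$ are distinct modulo $L$. To see this, observe that they are smaller than $L/2$ in absolute value, and that the integer $(a-b)+2N(a^2-b^2)$ determines first $a-b$ and then $a+b$. Consequently,
\begin{equation}\label{sidon}
\text{if }T\in\mathcal T,\ u\in\Z_L\text{ and }T+u\subseteq U,\text{ then }u=0 .
\end{equation}

For $A\subseteq\Z_L$, define
\[
\xi(A)=\sum_{k\geq0}\,[k\bmod L\in A]\ \phi^{-k-1}.
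\]
This function is additive over disjoint sets and satisfies $\phi\,\xi(A)=[0\in A]+\xi(A-1)$. If $A$ is a translate of a non-empty subset of $U$, then $0<\xi(A)\leq\phi^{-1}/(1-\phi^{-3r^3})<2/3$.

There are three kinds of players:
\begin{itemize}
\item $2s$ {\em ladder players}, of weights $1,\phi,\dots,\phi^{2s-1}$;
\item for each $T\in\mathcal T$ and $u\in\Z_L$, a {\em positive ring player} with set of {\em marks} $T+u$ and weight $\phi^s+\xi(T+u)$;
\item for each $u\in\Z_L$, a {\em negative ring player} with set of marks $U+u$ and weight $\phi^s-\xi(U+u)$.
\end{itemize}
Their number $n=2s+(|\mathcal T|+1)L$ is polynomial in the size of the instance.

\begin{lemma}\label{complete}
If $U$ has an exact cover, then the set of all players is $0$-closed.
\end{lemma}
\begin{proof}
Each ladder player but the heaviest is supported by the next one. For a ring player with marks $A$, the identity $\phi^{s+1}=\phi^s+\phi^{s-1}$ gives
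\[
\phi\big(\phi^s\pm\xi(A)\big)=\big(\phi^s\pm\xi(A-1)\big)+\big(\phi^{s-1}\pm[0\in A]\big).
\]
The first summand is the weight of another ring player. The second is $\phi^{s-1}$, or $\phi^{s-1}+1$, or $\phi^{s-1}-1=\phi+\phi^3+\dots+\phi^{s-2}$. In each case it is a sum of distinct ladder weights.

Only the heaviest ladder player needs the cover. Take the $r-1$ positive players whose marks are the triples of the cover, and the negative player with marks $U$. Their total weight is $r\phi^s$. By (\ref{lucas}), adding the player of weight $1$ gives the required support.
\end{proof}

\bigskip\noindent{\bf Step 3)} Recovering a cover from a closed set.

\begin{lemma}\label{sound}
If there is a $0$-closed set, then $U$ has an exact cover.
\end{lemma}
\begin{proof}
Let $S$ be $0$-closed. Since $\phi<2$, the support of a lightest member of $S$ is a single player. So two members of $S$ have weights in ratio $\phi$. All ring weights are within $2/3$ of $\phi^s$, and hence $S$ contains a ladder player.

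Let $\phi^m$ be the largest weight of a ladder player in $S$. The lighter ladder players weigh only $\phi^{m+1}-\phi$ in total, so the set $R$ of ring players in her support is non-empty. The rest of the support consists of ladder players, which gives
\[
w(R)\in\Z[\phi],\qquad w(R)\leq\phi^{2s}.
\]
By $\phi^s>r$ and (\ref{lucas}), we have $(r+1)(\phi^s-2/3)>r\phi^s+(r-2)/3>\phi^{2s}$. Hence $|R|\leq r$.

From now on we consider only the marks of the members of $R$, counted with multiplicity, and we give each mark the sign of its owner. For $k\in\Z$, let $d_k$ be the sum of the signs of the marks at position $k\bmod L$, so that $|d_k|\leq r$. Define the $L$-periodic sequence
\[
\lambda_u=\sum_{k\geq0}d_{u+k}\,\phi^{-k-1},\qquad\text{which satisfies}\qquad\lambda_{u+1}=\phi\lambda_u-d_u .
\]
Since $\lambda_0=w(R)-|R|\phi^s\in\Z[\phi]$, every $\lambda_u$ lies in $\Z[\phi]$.

Let $x\mapsto x'$ be the automorphism of $\Z[\phi]$ sending $\phi$ to $-1/\phi$. Recall that $xx'$ is a non-zero integer whenever $x\neq0$. The recurrence gives $|\lambda'_{u+1}|\leq|\lambda'_u|/\phi+r$. Taking the maximum over a period, we get $|\lambda_u'|\leq\phi^2r$ for all $u$.

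Now suppose that the $r$ positions $u,\dots,u+r-1$ carry no marks. Then $|\lambda_u|\leq r\phi^{1-r}$, so $|\lambda_u\lambda_u'|\leq r^2\phi^{3-r}<1$ because $r\geq29$. Hence $\lambda_u=0$, and by the recurrence also $\lambda_{u+r}=0$.

There are fewer than $3r^2$ marks and $L>3r^3$. So the cycle $\Z_L$ contains a run of at least $r$ unmarked positions. Cut the cycle at all such runs, and call the resulting groups of marks {\em clusters}. If a cluster begins at position $a$ and ends at position $b\geq a$, then $b-a<3r^3$. By the previous paragraph $\lambda_a=\lambda_{b+1}=0$, and therefore
\begin{equation}\label{cluster}
\sum_{k=a}^{b}d_k\,\phi^{-k}=0 .
\end{equation}
In particular, every cluster contains marks of both signs.

So $R$ contains a negative player, with marks $U+u$ say. Her $3(r-1)$ marks are at least $3r^3$ apart. They thus lie in different clusters, each of which needs a positive mark. But $R$ has at most $r-1$ positive players, with three marks each. It follows that $R$ has exactly $r-1$ positive players and one negative player, and that each cluster has exactly one mark of each sign. By (\ref{cluster}), these two marks are at the same position. Hence $U+u$, and so also $U$, is partitioned by translates of triples of $\mathcal T$. By (\ref{sidon}), these triples form an exact cover.
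\end{proof}

\bigskip\noindent{\bf Step 4)} Rounding the weights.

\medskip
For $A\subseteq\{0,\dots,L-1\}$ we have $(\phi^L-1)\xi(A)=\sum_{k\in A}\phi^{L-1-k}$. So each $(\phi^L-1)w_i$ is a signed sum of at most $L+2\leq n$ powers of $\phi$ with non-negative exponents. If $j\notin P$ and $x=w(P)-\phi w_j$, then $(\phi^L-1)x$ is an element of $\Z[\phi]$ whose conjugate has absolute value at most $n^2$. Since $n\geq40$, it follows that
\begin{equation}\label{gap}
x=0\qquad\text{or}\qquad|x|\geq n^{-2}\phi^{-L}>2^{-n}.
\end{equation}

Let $\delta=2^{-n-1}$ and $\Delta=\delta^2(6n^4)^{-n}$. Increase each weight by at most $\Delta/(14n)$, so that it becomes a dyadic rational with $O(n\log n)$ bits. This takes polynomial time and changes each quantity $w(P)-\phi w_j$ by at most $\Delta/14$. As $\phi^{2s-1}<r^2$, the new weights lie in $[1,n]$, and Lemma~\ref{closed} applies to them with $W=n^2$.

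If $U$ has an exact cover, then by Lemma~\ref{complete} the new weights have a $(\Delta/14)$-closed set. Hence $\Gamma\geq\phi^2-\Delta/2$.

If $U$ has no exact cover, then the new weights have no $\delta$-closed set. Indeed, by (\ref{gap}) such a set would be $0$-closed for the old weights, contradicting Lemma~\ref{sound}. Hence $\Gamma\leq\phi^2-\Delta$.

To finish, compute a rational $t\in(\phi^2-\Delta,\ \phi^2-\Delta/2)$ with $O(n\log n)$ bits, and scale the weights to integers.
\end{proof}

By Lemma~\ref{lp}, the theorem holds equally for mixed Nash, correlated and coarse correlated equilibria.

\section{An Approximation Scheme for Selfish Players}\label{sec-fptas}

The gap in the above reduction is exponentially small. The next result shows that no inverse polynomial gap is possible unless ${\sf P}={\sf NP}$.

\begin{theorem}\label{fptas}
There is an FPTAS for $\Gamma(w,I)$.
\end{theorem}
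\begin{proof}
Let $m\geq20$ be an integer and $\eta=1/m$. For a non-empty set $S$ with largest weight $M$, round each weight in $S$ up to a multiple of the {\em unit} $M/(mn)$, and let $\widetilde w(S)$ be the sum. Put $\widetilde w(\emptyset)=0$. Then $w(S)\leq\widetilde w(S)\leq(1+\eta)w(S)$, and $\widetilde w=w$ on singletons.

Recall that $g_i(P)$ equals $w_iw(P)$ for $i\in P$ and $w_i(w(P)+w_i)$ for $i\notin P$. Replace $w(P)$ and $w(Q)$ by $\widetilde w(P)$ and $\widetilde w(Q)$ in these expressions, in $\Eq$ and in $\Opt$. Let $\widetilde\Gamma\geq1$ be the value of the resulting rounded program.

{\em Accuracy.} For a vector $v$, write the left side of (\ref{stable}) as $A_i-B_i$, where $A_i$ collects the types with $i\in P\setminus Q$ and $B_i$ those with $i\in Q\setminus P$. Then $\sum_iA_i\leq\Eq(v)$. Rounding multiplies each of $A_i$ and $B_i$ by a factor in $[1,1+\eta]$. So if $v$ is stable for one of the two programs, it violates the $i$th constraint of the other by at most $\eta A_i$.

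Raising each $v_{\emptyset,\{i\}}$ by $\eta A_i/w_i^2$ repairs these violations and adds at most $\eta\,\Eq(v)$ to $\Opt$. Rounding also multiplies each of $\Eq$ and $\Opt$ by a factor in $[1,(1+\eta)^2]$. Therefore
\[
\frac1{\widetilde\Gamma}\leq\frac{(1+\eta)^2}{\Gamma}+\eta,\qquad
\frac1\Gamma\leq\frac{(1+\eta)^2}{\widetilde\Gamma}+\eta ,
\]
and so $|1/\Gamma-1/\widetilde\Gamma|\leq4\eta$. Since $\Gamma\leq\phi^2$, we get $\widetilde\Gamma=(1\pm O(\eta))\Gamma$.

{\em Running time.} By the equivalence of separation and optimization \cite{GLS88}, it suffices to minimize the rounded $D(P,Q)$ for a given $(y,\gamma)$. For each of $P$ and $Q$, guess a heaviest member, or that the set is empty. Guess also its rounded weight, which is an integer number of units, at most $mn^2$. With these guesses fixed, $D(P,Q)$ is a constant plus one term per player, and that term depends only on whether she belongs to $P$ and to $Q$. A dynamic program that scans the players and records the two partial rounded weights finds the minimum. The total time is polynomial in $m$ and in the input size.
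\end{proof}

\section{The Size of the Representative Model}\label{sec-size}

In this section the players are selfish, and latencies are non-negative combinations of basis functions $f_k$, which need not be monotone. Write $f_k(S)$ for $f_k(w(S))$. The primal program of \cite{B14} has a variable $v^k_{A,B}\geq0$ for each type $(A,B)$ and each $k$. With all sums ranging over $A$, $B$ and $k$, it maximizes $\sum v^k_{A,B}\,w(A)f_k(A)$ subject to
\begin{equation}\label{general}
\sum v^k_{A,B}\,w_if_k(A\cup\{i\})\big([i\in A]-[i\in B]\big)\leq0\quad(i\in[n]),\qquad
\sum v^k_{A,B}\,w(B)f_k(B)\leq1 .
\end{equation}

\begin{theorem}\label{size}
Let $w_i=2^i$ for $i\in[n]$. Let $\mathcal R$ be a set of types such that, for every basis of two functions that vanish at $0$ and are positive elsewhere, deleting the variables of the types outside $\mathcal R$ preserves the value of this program. Then $\mathcal R$ contains every $(P,Q)$ with $|P\setminus Q|\geq2$ and $|Q\setminus P|\geq2$. In particular, $|\mathcal R|\geq4^n-2(n+3)3^{n-1}$.
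\end{theorem}
\begin{proof}
Fix such a type. Distinct sets have distinct weights, so we may define
\[
f_1(Q)=1,\qquad f_1(P)=f_1(P\cup\{j\})=3\quad\text{for all }j\in Q,
\]
and $f_1=2$ at all other positive arguments. Define $f_2$ in the same way with $P$ and $Q$ exchanged. Summing the players' constraints in (\ref{general}) gives
\begin{equation}\label{three}
\sum v^k_{A,B}\,w(A)f_k(A)\leq\sum v^k_{A,B}\sum_{j\in B}w_jf_k(A\cup\{j\})\leq3\sum v^k_{A,B}\,w(B)f_k(B)\leq3 .
\end{equation}
The solution with $v^1_{P,Q}=v^2_{Q,P}=1/(w(P)+w(Q))$ and all other variables zero is feasible and has value $3$.

In any solution of value $3$, equality holds throughout (\ref{three}). So a positive variable $v^k_{A,B}$ with $B\neq\emptyset$ has $f_k(B)=1$ and $f_k(A\cup\{j\})=3$ for all $j\in B$. For $k=1$, this means that $B=Q$ and $A\cup\{j\}=P\cup\{j\}$ for each $j\in Q\setminus P$. There are at least two such $j$, so $A=P$. Likewise, for $k=2$ we get $(A,B)=(Q,P)$.

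Suppose that $(P,Q)\notin\mathcal R$, and take an optimal solution of the restricted program, which by assumption has value $3$. The constraint of a player in $Q\setminus P$ then has no negative term, which forces $v^2_{Q,P}=0$. All positive variables now have $B=\emptyset$, so by (\ref{three}) the value is $0$, a contradiction.

The count follows because exactly $3^n+n3^{n-1}$ types have $|P\setminus Q|\leq1$.
\end{proof}

\section{Altruistic and Spiteful Players}\label{sec-spite}

We return to affine latencies and let all weights be $1$. The input is now the matrix $\alpha$. Throughout this section, $p=|P|$ and $q=|Q|$.

\begin{theorem}\label{spite}
Fix $\kappa\geq0$. Consider unit weights and matrices $\alpha$ with unit diagonal and all other entries in $[-\kappa,1]$.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then restricting the programs to the types with $|P|\leq10$ and $|Q|\leq1$ preserves their value. Hence $\Gamma$ is computable in polynomial time.
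\item[(b)] If $\kappa<1$, then there is a PTAS for $\Gamma$.
\item[(c)] If $\kappa>1/2$, then there is no FPTAS for $\Gamma$ unless ${\sf P}={\sf NP}$.
\item[(d)] If $\kappa=1$, then $1\leq\Gamma\leq6n^2$, and approximating $\Gamma$ within $n^{2-\delta}$ is {\sf NP}-hard for every $\delta>0$.
\item[(e)] If $\kappa>1$, then deciding whether $\Gamma=\infty$ is {\sf NP}-complete.
\end{enumerate}
\end{theorem}

We will use the following bound several times.

\begin{lemma}\label{upper}
Suppose that all $\theta_{ij}\leq2$ and that, for some $\mu\in(0,1]$, every set $P$ satisfies $\sum_{i\in P}g_i(P)\geq\mu p^2$. Then $\Gamma\leq6/\mu^2$.
\end{lemma}
\begin{proof}
Let every $y_i$ equal $y=2/\mu$, and let $\gamma=y+y^2\leq6/\mu^2$. Since $\sum_{j\in Q}g_j(P)\leq q(1+2p)\leq q^2+2pq$, we get $D(P,Q)\geq(p-yq)^2\geq0$.
\end{proof}

The lemma applies with $\mu=1-\kappa$ if $\kappa<1$, and with $\mu=1/n$ if $\kappa=1$. Note also that the constraints of the types $(\{i\},\emptyset)$ and $(\emptyset,\{i\})$ say that $1\leq y_i\leq\gamma$.

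\begin{proof}[Proof of Theorem~\ref{spite}(a)]
Let $(y,\gamma)$ be optimal for the restricted dual program, so that $\gamma\leq6$. We show that it satisfies all constraints. Write
\[
D(P,Q)=F(P)-\sum_{j\in Q}y_jg_j(P)+\gamma q^2,\qquad
F(P)=\sum_{i\in P}(y_i-1)+\sum_{i,k\in P,\ i\neq k}(y_i\theta_{ik}-1).
\]
All terms of $F$ are non-negative. So $F$ is monotone and $D(P,\emptyset)\geq0$.

For a non-empty $P$ and a player $j\notin P$, define three averages:
\begin{itemize}
\item $a$ is the average of $y_i-1$ over $i\in P$;
\item $b$ is the average of $y_i\theta_{ik}-1$ over ordered pairs of distinct $i,k\in P$, with $b=a$ if $p=1$;
\item $m$ is the average of $y_j\theta_{ji}$ over $i\in P$.
\end{itemize}
Then $0\leq a\leq b$ and $m\leq2y_j$. For $z\in\{0,\dots,p\}$, the average of $D(P',\{j\})$ over the sets $P'\subseteq P$ of size $z$ is
\[
h(z)=za+z(z-1)b-zm+\gamma-y_j .
\]

{\em Claim 1: $D(P,\{j\})\geq0$ whenever $j\notin P$.} Take a counterexample with $p$ as small as possible, so that $p\geq11$. Then $h(p)/p<0\leq h(p-1)/(p-1)$, which gives $p(p-1)b<\gamma-y_j\leq\gamma-1$. By minimality, $D(P\setminus\{i\},\{i\})\geq0$ for all $i\in P$. Averaging over $i$ gives
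\[
(p-2)a+(p-1)(p-3)b-p+\gamma\geq0 .
\]
Since $a\leq b$, we obtain $p-\gamma\leq p(p-1)b<\gamma-1$. Thus $p<2\gamma-1\leq11$, a contradiction.

{\em Claim 2: for $j\notin P$ and every integer $q\geq1$, the quantity $E=F(P)-q\,y_jg_j(P)+\gamma q^2$ is non-negative.} This is Claim 1 if $q=1$, and it follows from $y_j\leq\gamma$ if $P=\emptyset$. Otherwise,
\[
E=pa+p(p-1)b-qy_j-pqm+\gamma q^2=q^2h(p/q)+(b-a)p(q-1)+y_jq(q-1).
\]
The polynomial $h$ has coefficient $b$ on $z^2$, and by Claim 1 it is non-negative at $0,1,\dots,p$. Interpolating between $\lfloor p/q\rfloor$ and $\lceil p/q\rceil$ gives $q^2h(p/q)\geq-b\,x(q-x)$, where $x=p\bmod q$. The product $x(q-x)$ is at most $p(q-1)$ and at most $q(q-1)/2$. Hence
\[
b\,x(q-x)\leq(b-a)p(q-1)+a\,q(q-1)/2 ,
\]
and so $E\geq(y_j-a/2)q(q-1)$. This settles the case $a\leq2y_j$. If $a>2y_j$, the first expression for $E$ gives
\[
E\geq ap^2-2y_jpq+y_jq(q-1)\geq y_j(2p-q)^2/2\geq0 .
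\]

Finally, let $(P,Q)$ be any type with $q\geq1$. Then $D(P,Q)$ is the average over $j\in Q$ of $F(P)-q\,y_jg_j(P)+\gamma q^2$. Since $F(P)\geq F(P\setminus\{j\})$ and $g_j(P)=g_j(P\setminus\{j\})$, each of these numbers is non-negative by Claim 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spite}(b)]
Let $(y,\gamma)$ be optimal for the dual program restricted to the types with $|P\cup Q|\leq K$. It can be found in polynomial time for fixed $K\geq2$, and $\gamma\leq\Gamma\leq6/(1-\kappa)^2$.

Consider a type with $N=|P\cup Q|>K$. Expand $D(P,Q)$ as $D_1+D_2$, where $D_1$ collects the terms involving one player and $D_2$ those involving two distinct players. A player contributes $y_i-1$, $\gamma-y_i$ or $\gamma-1$ to $D_1$, so $0\leq D_1\leq\gamma N$. Averaging $D(P\cap X,Q\cap X)\geq0$ over the sets $X\subseteq P\cup Q$ of size $K$ gives
\[
\frac KN\,D_1+\frac{K(K-1)}{N(N-1)}\,D_2\geq0 .
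\]
Put $\eta=2\gamma/(K-1)$. Then $D(P,Q)\geq D_2\geq-\gamma N^2/(K-1)\geq-\eta(p^2+q^2)$. If $\eta<1$, the pair $\big(y/(1-\eta),\,(\gamma+\eta)/(1-\eta)\big)$ is therefore feasible for the full dual program. Thus $\gamma\leq\Gamma\leq(\gamma+\eta)/(1-\eta)$, and a large enough constant $K$ gives any desired accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spite}(c)--(e)]
For every $\delta>0$, it is {\sf NP}-hard to approximate the independence number of a graph on $N$ vertices within $N^{1-\delta}$ \cite{H99,Z07}. Given a graph with independence number $\nu$, take two copies of it and add all edges between the copies. The players are the $n=2N$ vertices of this new graph, whose independence number is still $\nu$. For parameters $\theta_0<\theta_1\leq1$, let $\theta_{ij}=\theta_1$ on edges and $\theta_{ij}=\theta_0$ on non-edges.

By Tur\'an's theorem, a set of $p$ vertices spans at least $(p^2/\nu-p)/2$ edges. Hence
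\begin{equation}\label{turan}
\sum_{i\in P}g_i(P)\geq(1-\theta_1)p+\mu p^2,\qquad\text{where }\mu=\theta_0+\frac{\theta_1-\theta_0}{\nu}.
\end{equation}

For a bound in the other direction, let $J_1$ and $J_2$ be maximum independent sets in the two copies, and fix an integer $0\leq q\leq\nu$. Spread a total slope of $1$ uniformly over the types $(J_1,Q)$ with $Q\subseteq J_2$ and $|Q|=q$. Do the same with $J_1$ and $J_2$ exchanged. For $i\in J_1\cup J_2$, the left side of (\ref{stable}) is then $1+\theta_0(\nu-1)-(q/\nu)(1+\theta_1\nu)$. If this number is positive, assign it to $v_{\emptyset,\{i\}}$. The resulting vector is stable, so
\begin{equation}\label{indep}
\frac1\Gamma\leq\frac{q^2+\max\{0,\ \nu+\theta_0\nu(\nu-1)-q(1+\theta_1\nu)\}}{\nu^2}.
\end{equation}

(c) Take $\theta_1=1/2$ and a fixed rational $\theta_0$ with $\max\{1-\kappa,1/4\}\leq\theta_0<1/2$. We have
\[
q^2-\sum_{j\in Q}g_j(P)\geq q^2-q(1+p/2)\geq-(1+p/2)^2/4 .
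\]
For $p\geq1$, adding (\ref{turan}) gives
\[
\sum_{i\in P}g_i(P)-\sum_{j\in Q}g_j(P)+q^2\geq(\mu-1/16)p^2 .
\]
This also holds for $p=0$, where it reads $q^2-q\geq0$. So $y_i=\gamma=1/(\mu-1/16)$ is dual feasible. Combining this with (\ref{indep}) for $q=\lfloor\nu/4\rfloor$, we obtain
\[
\frac{1/2-\theta_0}{\nu}\ \leq\ \frac1\Gamma-\Big(\theta_0-\frac1{16}\Big)\ \leq\ \frac2\nu .
\]
An FPTAS would give $1/\Gamma$ within an additive error of $(1/2-\theta_0)/(2n)$ in polynomial time, and hence $\nu$ within a constant factor.

(d) The bound $\Gamma\leq6n^2$ is Lemma~\ref{upper} with $\mu=1/n$. For hardness, take $\theta_0=0$ and $\theta_1=1$. Inequality (\ref{indep}) with $q=1$ gives $\Gamma\geq\nu^2$, while (\ref{turan}) and Lemma~\ref{upper} give $\Gamma\leq6\nu^2$. Approximating $\Gamma$ within $n^{2-\delta}$ thus approximates $\nu$ within $O(N^{1-\delta/2})$.

(e) We reduce from deciding whether $\nu\geq k$. By adding isolated vertices to the input graph and increasing $k$ accordingly, we may assume that $k\geq2$ and $1/(k-1)\leq\kappa-1$. Take $\theta_0=-1/(k-1)$ and $\theta_1=1$. If $\nu\geq k$, then (\ref{indep}) with $q=0$ gives $\Gamma=\infty$. If $\nu<k$, then $\mu=(k-\nu)/((k-1)\nu)>0$, and $\Gamma$ is finite by Lemma~\ref{upper}.

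For membership in {\sf NP}, note that $\Gamma=\infty$ exactly when some stable vector has $\Eq(v)=1$ and $\Opt(v)=0$. A basic such vector has at most $n+2$ non-zero entries, each of polynomial size.
\end{proof}

Part (e) also holds for the maximum of the individual costs, which is within a factor $n$ of their sum.

\section{Conclusions and Open Problems}\label{sec-end}

The primal-dual method determines the worst-case price of anarchy for any given set of players, and we have shown that it cannot be made efficient at this level of generality. Almost all of the representative model is needed for arbitrary latencies. For affine latencies, either unequal weights or sufficient spite makes exact computation {\sf NP}-hard, whereas altruism coefficients in $[0,1]$ among players of equal weight do not.

Several questions remain. The proof of Theorem~\ref{main} relies on the conjugate of $\phi$ having absolute value less than one, and we do not know whether the theorem holds for polynomial latencies of each fixed higher degree, or for each fixed $\epsilon>0$. Theorem~\ref{size} uses non-monotone latencies, and the exact number of types needed for affine ones is open. Finally, Theorem~\ref{spite} does not settle the complexity of exact computation for $0<\kappa\leq1/2$.

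\end{document}
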